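# Infinite-dimensional port-Hamiltonian systems with rough energy densities and a slowly moving interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two one-dimensional linear port-Hamiltonian systems joined at an interface that follows a prescribed, sufficiently slow Lipschitz path. For bounded, coercive and merely measurable energy densities, we characterize the boundary and interface conditions that yield a contractive evolution family with a given rate of interface dissipation. This rate is a Lipschitz function of time that must dominate, up to a constant, the interface speed and the deviation of the interface condition from a fixed one. It may be zero for an interface at rest, so the generation theorem of Kilian, Maschke, Mironchenko and Wirth is a special case. For densities of bounded variation, we show that passivity at rest gives well-posedness for all sufficiently slow paths, and exponential stability under additional boundary dissipation. An acoustic example shows that bounded variation cannot be weakened to finite $q$-variation for any $q>1$.

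**Keywords:** port-Hamiltonian systems, moving interface, evolution families, measurable coefficients, exponential stability

## 1. Introduction

Many models of wave propagation on an interval $[a,b]$ have the port-Hamiltonian form
$$\partial_t x=P_1\partial_z(\mathcal Qx),$$
where $P_1$ is a symmetric invertible matrix and the coercive matrix function $\mathcal Q$ defines the stored energy. Generation of a contraction semigroup is then decided by a matrix inequality for the boundary conditions, and no regularity of $\mathcal Q$ is needed [1].

Diagne and Maschke [2] modeled two such systems separated by a moving interface. Kilian, Maschke, Mironchenko and Wirth [3] analyzed this model for two conservation laws and an interface at rest. For densities $\mathcal Q^\pm\in L^\infty$, a boundary matrix $W_B$ of full rank and the interface relation $f_I=re_I$, they proved that a contraction semigroup is generated exactly when
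$$r\ge0\quad\text{and}\quad W_B\Sigma W_B^\top\ge0,\qquad \Sigma:=\begin{bmatrix}0&I\\ I&0\end{bmatrix},$$
see [3, Theorem 10]. They also gave criteria for exponential stability when $\mathcal Q^\pm\in\mathcal C^1$. They left the moving case open and, following [2], suggested accounting for the power supplied by the displacement. In [4] they proved Kato stability for a class of diagonal $\mathcal C^1$ densities, but the existence of an evolution family remained open there too.

**Contribution.** We follow the suggested route, for any number of conservation laws and a prescribed Lipschitz path $l$. The interface condition may depend measurably on time.

1. Let $\mathcal Q^\pm\in L^\infty$, and let $l$ obey the speed bound (A1) below. Let $\rho\ge0$ be a bounded Lipschitz function that dominates, up to a constant, $|\dot l|$ and the deviation of the interface condition from a fixed one. Theorem 11 characterizes, by two matrix inequalities, the generation of an evolution family that dissipates energy at the interface with rate $\rho$. The case of constant $l$ and $\rho=0$ contains [3, Theorem 10].
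2. If $\mathcal Q^\pm$ have bounded variation, no dissipation margin is needed. In particular, the stationary passivity conditions give well-posedness for every sufficiently slow path (Theorem 13 and Corollary 14). Boundary dissipation as in [3, Section 4] gives exponential stability, uniformly over sufficiently slow paths (Theorem 15).
3. There is a density of finite $q$-variation for all $q>1$ for which arbitrarily slow paths destroy well-posedness, even if every stationary problem conserves energy (Theorem 16).

We solve the conservation laws on both sides of the interface, subject to the boundary and interface conditions (Definition 3). We do not claim classical solutions of an equation $\dot x=A(t)x$ in $L^2$. A state that jumps across a moving point is not differentiable in $L^2$.

The non-autonomous port-Hamiltonian theory in [5, 6, 7] concerns fixed spatial domains and densities that are regular in time. Stability for rough densities is studied in [8, 9, 10], for autonomous systems. Iguchi and Lannes [11] treat moving interfaces between $2\times2$ hyperbolic systems under a Lopatinskii condition. They need neither passivity nor a small speed, but their coefficients are at least Lipschitz. We know of no earlier generation theorem for an interface moving through a merely measurable medium.

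The main difficulty is uniqueness. Straightening the interface makes the coefficients discontinuous in time, and for such equations existence or uniqueness can fail [12]. The classical mollification arguments for symmetric systems [13, 14] then no longer apply. We use instead an exponential average in time, chosen so that its trace solves an ordinary differential equation along the moving interface.

**Structure of the paper.** Section 2 sets up the model and the notion of solution. Section 3 proves the generation theorem for measurable densities. Sections 4 and 5 treat well-posedness and exponential stability for densities of bounded variation. Section 6 contains an application to acoustic waveguides and the counterexample. Section 7 lists what remains open.

**Notation.** We write $X:=L^2([a,b],\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean norm and the induced matrix norm are $|\cdot|$. For a symmetric matrix $\Lambda$ and a subspace $N$, "$\Lambda\le\kappa$ on $N$" means $\xi^\top\Lambda\xi\le\kappa|\xi|^2$ for all $\xi\in N$. The constant $C$ may change from line to line.

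## 2. Port-Hamiltonian Systems with a Moving Interface

### 2.1. Model Description

Let $P_1\in\mathbb R^{n\times n}$ be symmetric and invertible. Let $\mathcal Q^\pm:[a,b]\to\mathbb R^{n\times n}$ be Borel measurable and symmetric, with $mI\le\mathcal Q^\pm\le MI$ for some $0<m\le M$. Put
$$G^\pm:=(\mathcal Q^\pm)^{-1},\qquad K^\pm:=P_1^{-1}G^\pm .$$
The interface path $l:[0,\infty)\to[a_0,b_0]\subset(a,b)$ is Lipschitz. For $0\le s<T$, let $\Omega^-$ and $\Omega^+$ be the parts of $(a,b)\times(s,T)$ where $z<l(t)$ and $z>l(t)$, respectively, and let $\Omega:=\Omega^-\cup\Omega^+$. A symbol without superscript, such as $G$, stands for $G^\pm$ on $\Omega^\pm$. The system is
$$\partial_tx=P_1\partial_ze,\qquad e:=\mathcal Qx\qquad\text{in }\Omega. \tag{1}$$
Twice the Hamiltonian at time $t$ is
$$\|x\|_t^2:=\int_a^{l(t)}x^\top\mathcal Q^-x\,dz+\int_{l(t)}^bx^\top\mathcal Q^+x\,dz .$$

### 2.2. The Balance Equation

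Functions $u\in H^1(\Omega)$ may jump at the interface. For these we set
$$Lu:=G\partial_tu-P_1\partial_zu,\qquad \gamma_Bu:=\begin{bmatrix}u(b,t)\\u(a,t)\end{bmatrix},\qquad \gamma_Iu:=\begin{bmatrix}u(l(t)^-,t)\\u(l(t)^+,t)\end{bmatrix}.$$
Further, let
$$\Lambda_0:=\operatorname{diag}(P_1,-P_1),\qquad D^\pm:=I+\dot l\,K^\pm(l),\qquad D:=\operatorname{diag}(D^-,D^+),$$
$$\Lambda(t):=\Lambda_0D(t)=\Lambda_0+\dot l(t)\operatorname{diag}\big(G^-(l(t)),-G^+(l(t))\big).$$

We use the chain rule of [15]: if $f$ is bounded and Borel measurable, then
$$\int_{l(s)}^{l(t)}f\,dz=\int_s^tf(l)\,\dot l\,d\tau. \tag{2}$$
In particular, changing $\mathcal Q^\pm$ on a null set changes $D$ and $\Lambda$ only on a null set.

**Lemma 1.** *Let $u\in H^1(\Omega)$, and let $F^\pm$ be bounded, Borel measurable, symmetric matrix functions of $z$. Then $t\mapsto\langle u,Fu\rangle$ is absolutely continuous, and*
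$$\tfrac{d}{dt}\langle u,Fu\rangle=2\langle u,F\partial_tu\rangle+\dot l\,(\gamma_Iu)^\top\operatorname{diag}(F^-(l),-F^+(l))\,\gamma_Iu. \tag{3}$$
*In particular,*
$$\tfrac{d}{dt}\langle u,Gu\rangle=2\langle u,Lu\rangle+(\gamma_Bu)^\top\Lambda_0\gamma_Bu+(\gamma_Iu)^\top\Lambda\gamma_Iu. \tag{4}$$

*Proof.* If $u$ is smooth up to the boundary on each side, (3) follows from (2). Its integrated form extends to $H^1(\Omega)$ by density and the trace theorem. For (4), use $2u^\top G\partial_tu=2u^\top Lu+\partial_z(u^\top P_1u)$. ∎

The part $\Lambda-\Lambda_0$ is the interface velocity times the jump of the energy density. This is the displacement port of [2].

### 2.3. Boundary and Interface Conditions

We impose
$$\tilde W_B\gamma_Be=0,\qquad W_I(t)\gamma_Ie=0, \tag{5}$$
with $n\times2n$ matrices whose kernels are denoted by $N_B$ and $N(t)$. As in [1, 3], let
$$W_B:=\tilde W_BR_{\rm ext}^{-1},\qquad R_{\rm ext}:=\frac1{\sqrt2}\begin{bmatrix}P_1&-P_1\\I&I\end{bmatrix}.$$
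Since $R_{\rm ext}^\top\Sigma R_{\rm ext}=\Lambda_0$, we have $W_B\Sigma W_B^\top=\tilde W_B\Lambda_0^{-1}\tilde W_B^\top$.

Throughout, we assume the following for some $c>0$ and almost all $t$.

- **(A1)** There is a symmetric Lipschitz matrix function $S$ with $cI\le S(t)\le c^{-1}I$ and $\xi^\top S(t)D(t)\xi\ge c|\xi|^2$ for all $\xi\in\mathbb R^{2n}$.
- **(A2)** $\tilde W_B$ has rank $n$. The function $W_I$ is bounded and measurable, and $W_I(t)W_I(t)^\top\ge cI$.
- **(A3)** A bounded Lipschitz function $\rho\ge0$ and an $n\times 2n$ matrix $W_0$ of rank $n$ are given such that $|\dot l(t)|+|W_I(t)-W_0|\le C\rho(t)$.

We call $\rho$ the *weight* and put $N_0:=\ker W_0$.

**Remark 2.** Assumption (A1) holds with $S=I$ if $\|\dot l\|_\infty<m/|P_1^{-1}|$. For continuous $\mathcal Q^\pm$ it holds for every uniformly subsonic path, that is, if $|\dot l(t)|\le\theta|\mu|$ for a fixed $\theta<1$ and all eigenvalues $\mu$ of $P_1\mathcal Q^\pm(l(t))$. In that case $G^\pm(l)D^\pm\ge(1-\theta)G^\pm(l)$, and one builds $S$ from smooth uniform approximations of $G^\pm$.

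Every positive constant is a weight. If $W_I\equiv W_0$ and $\dot l$ is Lipschitz, then $\delta|\dot l|$ is a weight for each $\delta>0$. Velocity-dependent relations, such as the Rankine–Hugoniot condition $W_I=[\,I\ \ {-I}\,]D$, are also covered.

By (A1), $|D^{-1}|\le c^{-2}$, and the symmetric matrices $\Lambda_0((1-\theta)I+\theta D)$ are invertible for $0\le\theta\le1$. Hence $\Lambda(t)$, like $\Lambda_0$, has $n$ positive and $n$ negative eigenvalues.

To give (5) a meaning at finite energy, we use potentials. Let $x\in L^\infty(s,T;X)$ satisfy (1) in distributions. On a bounded, simply connected Lipschitz domain, every curl-free $L^2$ field is the gradient of an $H^1$ function [16, Theorem I.2.9]. So there is $\phi\in H^1(\Omega)$, unique up to a constant on each side, with
$$\partial_t\phi=e,\qquad\partial_z\phi=P_1^{-1}x=Ke. \tag{6}$$
Map $\Omega^\pm$ onto a rectangle by a change of variables that preserves $t$ and is affine in $z$. Then $\phi$ becomes an element of $L^\infty(H^1)\cap W^{1,\infty}(L^2)$. This has three consequences.

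- $\phi$ is $\frac12$-Hölder continuous on each $\overline{\Omega^\pm}$, with constant at most $C\|x\|_{L^\infty(s,T;X)}$.
- $x(t):=P_1\partial_z\phi(\cdot,t)$ is a weakly continuous representative of $x$. We always use it.
- The functions $\varphi_j(t):=\gamma_j\phi(t)-\gamma_j\phi(s)$, $j\in\{B,I\}$, are continuous and belong to $H^{1/2}(s,T)$.

Formally, $\dot\varphi_B=\gamma_Be$ and $\dot\varphi_I=D\gamma_Ie$. This leads to the following definition, where $O:=\{t\in[s,T]:\rho(t)>0\}$.

**Definition 3.** Such a function $x$ is a *solution* of (1), (5) on $[s,T]$ if $\tilde W_B\varphi_B=0$ and there is a measurable $g:[s,T]\to\mathbb R^{2n}$, vanishing outside $O$, with $\int_s^T\rho|g|^2<\infty$, such that

- (a) $\varphi_I$ is locally absolutely continuous on $O$, and $\dot\varphi_I=Dg$ there;
- (b) $W_0\varphi_I(t)=\int_s^t(W_0D-W_I)g\,d\tau$ for all $t\in[s,T]$.

The system *generates an evolution family* if, for all $0\le s<T$ and $x_0\in X$, there is exactly one solution $x=U(\cdot,s)x_0$ with $x(s)=x_0$, and the operators $U(t,s)$ are bounded and jointly strongly continuous in $t\ge s\ge0$.

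The function $g$ is the interface trace of $e$ on $O$, and it is determined by $x$. On $O$, conditions (a) and (b) give $W_Ig=0$. The integral in (b) exists because $|W_0D-W_I|\le C\rho$. Restrictions and concatenations of solutions are solutions, so $U(t,\tau)U(\tau,s)=U(t,s)$.

For $\rho\equiv1$, the definition asks for an $L^2$ trace with values in $N(t)$. For $\rho\equiv0$, the interface is at rest and no trace is required. Since $\phi(t)-\phi(s)=\mathcal Q\int_s^tx$, the solutions are then exactly the mild solutions for the closed operator $P_1\partial_z\mathcal Q$ with the conditions (5). A closed operator has a unique mild solution for every initial value if and only if it generates a $C_0$-semigroup [17, Theorem 3.1.12]. Thus Definition 3 extends the notion of generation used in [3].

## 3. Generation of a Contractive Evolution Family

We first record some linear algebra and construct the regularization. These give the energy inequality, and with it uniqueness. Existence then follows by duality.

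### 3.1. Passive Subspaces

**Lemma 4.** *Let $\Lambda\in\mathbb R^{2n\times 2n}$ be symmetric with $n$ positive and $n$ negative eigenvalues. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace $N$, and let $\rho\in\mathbb R$.*

*(i) $\Lambda\le0$ on $N$ if and only if $\Lambda\ge0$ on $N^\sharp:=\ker\Pi\Lambda$.*

*(ii) If $\rho>0$, then $\Lambda\le-\rho$ on $N$ if and only if $-\xi^\top\Lambda\xi\le\rho^{-1}|\Pi\Lambda\xi|^2$ for all $\xi$.*

*(iii) If $\Lambda\le-\rho$ on $N$, $0<\varepsilon<|\Lambda^{-1}|^{-1}$ and $\varepsilon\ge-2\rho$, then*
$$-\xi^\top\Lambda\xi\le\frac{2}{\rho+\varepsilon}|\Pi\Lambda\xi|^2+3\varepsilon|\xi|^2\quad\text{for all }\xi.$$

*Proof.* (i) Suppose $\Lambda\le0$ on $N$, and $\xi\in N^\sharp$ satisfies $\xi^\top\Lambda\xi<0$. Then $\xi\notin N$, and $\Lambda\le0$ on the $(n+1)$-dimensional space $N+\mathbb R\xi$, which is impossible. The converse follows by applying this to $-\Lambda$ and $N^\sharp$.

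(ii) Let $Y:=-\Pi\Lambda|_N$. If $Y\ge\rho$, then $\mathbb R^{2n}=N\oplus N^\sharp$. For the corresponding decomposition $\xi=\xi_1+\xi_2$, part (i) gives
$$-\xi^\top\Lambda\xi\le\xi_1^\top Y\xi_1\le\rho^{-1}|Y\xi_1|^2=\rho^{-1}|\Pi\Lambda\xi|^2.$$
Conversely, the inequality and (i) give $0\le Y\le Y^2/\rho$, so it suffices to show that $Y$ is injective. If $Y\xi_0=0$, inserting $\xi_0-\theta\Lambda\xi_0$ gives $2\theta|\Lambda\xi_0|^2\le C\theta^2$ for all $\theta>0$. Hence $\xi_0=0$.

(iii) Apply (ii) to $\Lambda-\varepsilon I$ and $\rho+\varepsilon$, and use $\rho+\varepsilon\ge\varepsilon/2$. ∎

For the form $\Lambda_0$ we have $N_B^\sharp=\Lambda_0^{-1}\operatorname{ran}\tilde W_B^\top$. So (i) gives the familiar equivalence
$$W_B\Sigma W_B^\top\ge0\iff\Lambda_0\ge0\text{ on }N_B^\sharp\iff\Lambda_0\le0\text{ on }N_B. \tag{7}$$

### 3.2. A Regularization Adapted to the Interface

Call $x_0$ *regular at $s$* if its effort $e_0=\mathcal Qx_0$ belongs to $\mathcal C_c^\infty((a,b)\setminus\{l(s)\})$. Such initial values are dense in $X$. Let $e_0^\pm$ be the two pieces of $e_0$, each extended by zero to $[a,b]$. For $\lambda>0$, put
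$$(E_\lambda f)(t):=\lambda\int_s^t\mathrm e^{-\lambda(t-\tau)}f(\tau)\,d\tau,\qquad \partial_\lambda:=\tfrac d{dt}E_\lambda=\lambda(I-E_\lambda).$$

**Lemma 5.** *Let $x$ be a solution with regular initial value. For each $\lambda>0$ there is $u_\lambda\in H^1(\Omega)$ with*
$$u_\lambda(s)=e_0,\qquad\partial_tu_\lambda=\lambda(e-u_\lambda),\qquad Lu_\lambda=-\mathrm e^{-\lambda(t-s)}P_1e_0'. \tag{8}$$
*Its boundary trace is $\gamma_Bu_\lambda=\partial_\lambda\varphi_B$, which takes values in $N_B$. Its interface trace $y_\lambda:=\gamma_Iu_\lambda$ satisfies*
$$y_\lambda(t)=\lambda\varphi_I(t)-\lambda\int_s^t\big(Dy_\lambda-\dot l\,\omega_\lambda\big)\,d\tau,\qquad\text{where }\|\omega_\lambda\|_\infty\le C/\lambda. \tag{9}$$

*Proof.* We work on one side. Let $\Phi'=\lambda\Phi K$, $\Phi(a)=I$, and put $\Psi(z,t):=\mathrm e^{\lambda(t-s)}\Phi(z)$. Both $\Psi$ and $\Psi^{-1}$ are Lipschitz. By (6),
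$$\partial_z(\Psi\partial_t\phi)-\partial_t(\Psi\partial_z\phi)=\lambda\Psi(K\partial_t\phi-\partial_z\phi)=0$$
in distributions. Hence there is $u\in H^1$ with
$$\partial_t(\Psi u)=\lambda\Psi\partial_t\phi,\qquad\partial_z(\Psi u)=\lambda\Psi\partial_z\phi+\Phi e_0'.$$
This means
$$\partial_tu=\lambda(e-u),\qquad\partial_zu=\lambda K(e-u)+\mathrm e^{-\lambda(t-s)}e_0',$$
which gives the last two identities in (8).

The function $w:=u-\lambda\phi$ satisfies
$$\partial_tw=-\lambda u,\qquad\partial_zw=-\lambda Ku+\mathrm e^{-\lambda(t-s)}e_0'. \tag{10}$$
As $H^1\subset L^4$, we have $w\in W^{1,4}$. So $w$ and $u$ are continuous up to the boundary, and (10) can be integrated along every horizontal and vertical segment. On the line $t=s$ we obtain $(u-e_0)'=-\lambda K(u-e_0)$. We choose the free constant in $\Psi u$ so that $u(s)=e_0$.

Now join $(l(t),t)$ to $(l(t+h),t+h)$ inside the domain by a horizontal, a vertical and another horizontal segment, each of length $O(h)$. By (10) and the uniform continuity of $u$, the increment of $w$ is
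$$-\lambda\Big(hI+\int_{l(t)}^{l(t+h)}K\,dz\Big)u(l(t),t)+\big(l(t+h)-l(t)\big)\mathrm e^{-\lambda(t-s)}e_0'(l(t))+o(h),$$
uniformly in $t$. So $w$ is Lipschitz along the interface, and (2) gives (9), where $\omega_\lambda$ has the components $\lambda^{-1}\mathrm e^{-\lambda(t-s)}(e_0^\pm)'(l)$. At $a$ and $b$ the same argument gives $\gamma_Bu=\lambda\varphi_B-\lambda\int_s^t\gamma_Bu$, that is, $\gamma_Bu=\partial_\lambda\varphi_B$. ∎

The function $u_\lambda$ need not satisfy the interface condition. The next lemma shows that the defect carries no power in the limit, also near the zeros of $\rho$.

**Lemma 6.** *In the situation of Lemma 5, the following hold as $\lambda\to\infty$.*

*(i) $u_\lambda\to e$ and $Lu_\lambda\to0$ in $L^2(\Omega)$, and $\sqrt\rho\,y_\lambda\to\sqrt\rho\,g$ in $L^2(s,T)$.*

*(ii) $\int_s^T|y_\lambda|\,|W_Iy_\lambda|\,dt\to0$.*

*(iii) There is a continuous $\psi:[s,T]\to N_0$ with $\psi(s)=0$ such that $y_\lambda^\top\Lambda y_\lambda-(\partial_\lambda\psi)^\top\Lambda_0\partial_\lambda\psi$ converges in $L^1(s,T)$.*

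*Proof.* We write $y=y_\lambda$, and $\|\cdot\|_2$ for the norm of $L^2(s,T)$.

*Step 1: an approximate inverse of $D$.* Let $R_\lambda f$ be the solution $V$ of $\dot V=\lambda(f-DV)$, $V(s)=0$. Integrating $\frac d{dt}V^\top SV$ and using (A1) gives
$$(2c\lambda-C)\|V\|_2\le2c^{-1}\lambda\|f\|_2.$$
So $R_\lambda$ is uniformly bounded on $L^2$ for large $\lambda$. For test functions $f$ we have $R_\lambda Df-f=-\lambda^{-1}R_\lambda\dot f$. Hence $R_\lambda D\to I$ strongly. In the same way, $E_\lambda\to I$ strongly.

*Step 2: an unweighted bound.* Extend $\varphi_I$ by zero to $t<s$. Since $\varphi_I\in H^{1/2}(s,T)$ is continuous and vanishes at $s$, the quotient $h^{-1/2}\|\varphi_I-\varphi_I(\cdot-h)\|_2$ is bounded and tends to zero as $h\downarrow0$. We have
$$\partial_\lambda\varphi_I=\lambda\int_0^\infty\mathrm e^{-\theta}\big(\varphi_I-\varphi_I(\cdot-\theta/\lambda)\big)\,d\theta,$$
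so dominated convergence gives $\|\partial_\lambda\varphi_I\|_2=o(\sqrt\lambda)$.

By (9), $y-\partial_\lambda\varphi_I$ vanishes at $s$ and has derivative $\lambda(\partial_\lambda\varphi_I-Dy+\dot l\omega_\lambda)$. Therefore
$$y-\partial_\lambda\varphi_I=R_\lambda\big((I-D)\partial_\lambda\varphi_I+\dot l\omega_\lambda\big)=E_\lambda\big((I-D)y+\dot l\omega_\lambda\big). \tag{11}$$
The first equality yields
$$\|y\|_2=o(\sqrt\lambda). \tag{12}$$

*Step 3: the weighted trace.* Let $\chi:=\max\{\sqrt\rho-\lambda^{-1/2},0\}$. This function is Lipschitz and has compact support in $O$. It satisfies $|\dot\chi|\le C\sqrt\lambda$ and $0\le\sqrt\rho-\chi\le\lambda^{-1/2}$. By (9) and Definition 3(a),
$$\chi y=R_\lambda\big(D\chi g+\lambda^{-1}\dot\chi y+\chi\dot l\omega_\lambda\big).$$
Step 1 and (12) show that $\chi y\to\sqrt\rho\,g$. Using (12) once more, we get $\sqrt\rho\,y\to\sqrt\rho\,g$.

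*Step 4: the interior.* By (8), $Lu_\lambda\to0$. Formula (3) with $F=I$ gives
$$2\lambda\int_s^T\langle u_\lambda,u_\lambda-e\rangle\,dt\le\|e_0\|^2+C\int_s^T\rho|y|^2dt\le C.$$
Thus $u_\lambda$ is bounded in $L^2(\Omega)$. Since $u_\lambda-e=-\lambda^{-1}\partial_tu_\lambda\to0$ in distributions, $u_\lambda\to e$ weakly. The last display then gives strong convergence. This proves (i).

*Step 5: the defect.* Let $W_0^\dagger$ be a right inverse of $W_0$, and put
$$k:=W_0^\dagger(W_0D-W_I)g,\qquad\psi(t):=\varphi_I(t)-\int_s^tk\,d\tau.$$
By Definition 3(b), $\psi$ takes values in $N_0$. By (11),
$$d_\lambda:=y-\partial_\lambda\psi=E_\lambda(\sqrt\rho\,h_\lambda),\qquad h_\lambda:=\rho^{-1/2}\big(k+(I-D)y+\dot l\omega_\lambda\big).$$
Here the last bracket vanishes a.e. outside $O$, and we set $h_\lambda=0$ there. By (A3) and (i), $h_\lambda\to h:=\rho^{-1/2}(k+(I-D)g)$ in $L^2$. Since $\sqrt\rho$ is $\frac12$-Hölder continuous, Young's convolution inequality gives
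$$d_\lambda=\sqrt\rho\,E_\lambda h_\lambda+\tilde d_\lambda,\qquad\|\tilde d_\lambda\|_2\le C\lambda^{-1/2}. \tag{13}$$
Consequently,
$$W_Iy=\sqrt\rho\,\Big[W_0E_\lambda h_\lambda+\rho^{-1/2}(W_I-W_0)y\Big]+W_0\tilde d_\lambda.$$
The square bracket converges in $L^2$ to $W_0h+\rho^{-1/2}(W_I-W_0)g=0$. Together with (i) and (12), this proves (ii).

The expression in (iii) equals
$$y^\top(\Lambda-\Lambda_0)y+2y^\top\Lambda_0d_\lambda-d_\lambda^\top\Lambda_0d_\lambda.$$
Each term converges in $L^1$, by $|\Lambda-\Lambda_0|\le C\rho$, (i), (12) and (13). ∎

**Proposition 7.** *Suppose that, for some $\kappa\in\mathbb R$,*
$$W_B\Sigma W_B^\top\ge0\quad\text{and}\quad\Lambda(t)\le\kappa\rho(t)\text{ on }N(t)\text{ for a.e. }t. \tag{14}$$
*Then every solution with regular initial value satisfies*
$$\|x(t)\|_t^2\le\|x(s)\|_s^2+\kappa\int_s^t\rho|g|^2d\tau,\qquad s\le t\le T, \tag{15}$$
*and $t\mapsto\|x(t)\|_t^2$ agrees almost everywhere with a continuous function.*

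*Proof.* By (A2), the distance from $\xi$ to $N(t)$ is at most $C|W_I(t)\xi|$. Hence
$$\xi^\top\Lambda\xi\le\kappa\rho|\xi|^2+C|\xi|\,|W_I\xi|\qquad\text{for all }\xi. \tag{16}$$
Integrate (4) for $u_\lambda$, and use (7), (16) and Lemma 6. Along a subsequence, $u_\lambda(t)\to e(t)$ in $X$ for a.e. $t$, which proves (15) for these $t$. For the other $t$, note that $t\mapsto\mathcal Q^{1/2}x(t)$ is weakly continuous, so $\|x(t)\|_t$ is lower semicontinuous.

For the last assertion, it suffices to show that both port terms in (4) converge in $L^1(s,T)$. If $\rho$ has no zero in $[s,T]$, the interface term converges by Lemma 6(i). If $\rho(t_0)=0$, letting $t\to t_0$ in (16) shows that $\Lambda_0\le0$ on $N_0$. By Lemma 6(iii), we may then replace the interface term by $(\partial_\lambda\psi)^\top\Lambda_0\partial_\lambda\psi$.

Each remaining term therefore has the form $-|\partial_\lambda Yf|^2$, where $Y$ is a constant matrix and $f$ is $\varphi_B$ or $\psi$. Integrating (4) over $[s,T]$ shows that $\partial_\lambda Yf$ is bounded in $L^2$. Since $E_\lambda Yf\to Yf$, we get $Yf\in H^1(s,T)$. As $f(s)=0$, it follows that $\partial_\lambda Yf=E_\lambda\frac d{dt}(Yf)$, which converges in $L^2$. ∎

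### 3.3. Existence and Strong Continuity

Existence is obtained by the duality method of Friedrichs [13]. Put $\Lambda_B:=\Lambda_0$, $\Lambda_I:=\Lambda$, $\rho_B:=0$ and $\rho_I:=\rho$. Let $\Pi_B$ and $\Pi_I(t)$ be the orthogonal projections onto $N_B$ and $N(t)$. Let $\mathcal T$ consist of the functions on $\Omega$ that agree on each side with a smooth function on $[a,b]\times[s,T]$ vanishing at $t=T$.

**Lemma 8.** *Suppose that, with $C$ independent of $v\in\mathcal T$ and of small $\varepsilon>0$,*
$$\|v(s)\|^2\le C\|Lv\|_{L^1(s,T;X)}^2+C\sum_{j\in\{B,I\}}\int_s^T\Big(\frac{|\Pi_j\Lambda_j\gamma_jv|^2}{\rho_j+\varepsilon}+\varepsilon|\gamma_jv|^2\Big)dt. \tag{17}$$
*Then every $x_0\in X$ is the initial value of a solution on $[s,T]$.*

*Proof.* Fix $\varepsilon$. By (17) and the Hahn–Banach theorem, there are $e$, $g_j$ and $d_j$ with $\Pi_jg_j=g_j$ such that
$$\langle x_0,v(s)\rangle+\int_s^T\langle e,Lv\rangle\,dt+\sum_j\int_s^T(\Lambda_jg_j+d_j)^\top\gamma_jv\,dt=0\qquad(v\in\mathcal T).$$
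Uniformly in $\varepsilon$, $e$ is bounded in $L^\infty(s,T;X)$, and $\sqrt{\rho_j+\varepsilon}\,g_j$ and $\varepsilon^{-1/2}d_j$ are bounded in $L^2$.

Thus $x:=Ge$ satisfies (1) and has a potential $\phi$. Since $e^\top Lv=\partial_z\phi^\top P_1\partial_tv-\partial_t\phi^\top P_1\partial_zv$, Stokes' theorem gives
$$\int_s^T\langle e,Lv\rangle\,dt=\langle\phi(s),P_1\partial_zv(s)\rangle+\sum_j\int_s^T(\gamma_j\phi)^\top\Lambda_0\tfrac d{dt}\gamma_jv\,dt.$$
First choose $v$ vanishing near the lateral boundaries. Then choose $v$ vanishing near $t=s$ and independent of $z$ near each lateral boundary. We obtain
$$x(s)=x_0,\qquad\dot\varphi_B=g_B+\Lambda_0^{-1}d_B,\qquad\dot\varphi_I=Dg_I+\Lambda_0^{-1}d_I.$$
As $W_Ig_I=0$, also $W_0\dot\varphi_I=(W_0D-W_I)g_I+W_0\Lambda_0^{-1}d_I$.

Now let $\varepsilon\to0$, so that $d_j\to0$ in $L^2$. Along a subsequence, $e$ converges weakly-$*$ and $\sqrt\rho\,g_I$ converges weakly in $L^2$. Suitably normalized potentials converge uniformly, by the Arzelà–Ascoli theorem. The identities above pass to the limit and give all conditions of Definition 3. ∎

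**Lemma 9.** *Assume (14). Suppose that, whenever $s<T\le s+1$, estimate (17) holds and all solutions with regular initial value satisfy*
$$\sup_{s\le t\le T}\|x(t)\|^2+\int_s^T\rho|g|^2dt\le C\|x(s)\|^2, \tag{18}$$
*with $C$ independent of $s$ and $T$. Then the system generates an evolution family, and (15) and (18) hold for all solutions.*

*Proof.* Since $0$ is regular, (18) gives uniqueness. By Lemma 8 and (18), the solutions for regular approximations of any $x_0$ converge to a solution, which again satisfies (15) and (18). Concatenation defines a locally bounded family $U(t,s)$.

Applying (15) from every starting time shows that $\|x(t)\|_t^2-\kappa\int_s^t\rho|g|^2$ is nonincreasing. For regular $x_0$, this function agrees a.e. with a continuous one. It is therefore continuous for $t>s$, and by lower semicontinuity also at $t=s$. Weak continuity of $\mathcal Q^{1/2}x$ and continuity of its norm imply that $x$ is strongly continuous. By density, this holds for all $x_0$.

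Next, let $x_0$ be regular at $t_0$. On $(a,l(t_0))$ and $(l(t_0),b)$, the operators $P_1\partial_z\mathcal Q^\pm$ with periodic conditions on the effort are skew-adjoint in the energy norm. Their groups propagate supports with speed at most $M|P_1|$, because
$$\partial_t(e^\top Ge)=\partial_z(e^\top P_1e),\qquad |e^\top P_1e|\le M|P_1|\,e^\top Ge.$$
For $s\le t$ close to $t_0$, the group orbit of $x_0$ therefore vanishes near the boundary and the interface, and so it coincides with $U(t,s)x_0$. Hence $U(t,s)\to I$ strongly as $(t,s)\to(t_0,t_0)$.

Joint strong continuity now follows from continuity in $t$ and the identity $U(t,s')-U(t,s)=U(t,s')(I-U(s',s))$ for $s\le s'\le t$. ∎

### 3.4. The Generation Theorem

Necessity will follow by comparing a solution with a time-independent function, as in the relative energy method [18]. Fix $s\ge 0$ and $\xi,\zeta\in\mathbb R^{2n}$. Choose smooth functions $v^\pm$ of $z$, constant near $l(s)$, such that $\gamma_Iv=\xi$ and $\gamma_Bv=\zeta$ for $t$ close to $s$.

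**Lemma 10.** *Let $x$ be a solution with $e(s)=v$. Then, as $t\downarrow s$,*
$$\begin{aligned}0\le\langle e(t)-v,G(e(t)-v)\rangle={}&\|x(t)\|_t^2-\|x(s)\|_s^2-2\xi^\top\Lambda_0\varphi_I(t)-2\zeta^\top\Lambda_0\varphi_B(t)\\&+\int_s^t(\xi^\top\Lambda\xi+\zeta^\top\Lambda_0\zeta)\,d\tau+o(t-s).\end{aligned} \tag{19}$$

*Proof.* Insert $x=P_1\partial_z\phi$ and integrate by parts in $z$. This gives
$$\langle x,v\rangle\big|_s^t=\xi^\top\Lambda_0\varphi_I(t)+\zeta^\top\Lambda_0\varphi_B(t)+\int_s^t\langle e,Lv\rangle\,d\tau.$$
Expand the square in (19) and use (4) for $v$. The remainder is $2\int_s^t\langle v-e,Lv\rangle\,d\tau$, which is $o(t-s)$ by weak continuity. ∎

Let $A(t)$ be the operator $x\mapsto P_1\partial_ze$ with the interface frozen at $l(t)$. Its domain consists of those $x$ for which $e=\mathcal Qx$ is $H^1$ on both sides and satisfies (5).

**Theorem 11.** *Let $\mathcal Q^\pm$ be bounded, coercive and measurable, and assume (A1)–(A3). The following are equivalent.*

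1. *The system (1), (5) generates an evolution family, and all solutions satisfy*
$$\|x(t)\|_t^2+\int_s^t\rho|g|^2d\tau\le\|x(s)\|_s^2,\qquad t\ge s. \tag{20}$$
2. *For a.e. $t$ and all $x$ in the domain of $A(t)$,*
$$2\langle A(t)x,e\rangle+(\gamma_Ie)^\top(\Lambda(t)-\Lambda_0)\gamma_Ie\le-\rho(t)|\gamma_Ie|^2.$$
3. *$W_B\Sigma W_B^\top\ge0$, and $\Lambda(t)\le-\rho(t)$ on $N(t)$ for a.e. $t$.*

*Proof.* *2 ⇔ 3.* The left-hand side in 2 equals $(\gamma_Be)^\top\Lambda_0\gamma_Be+(\gamma_Ie)^\top\Lambda\gamma_Ie$. The two traces range over all of $N_B\times N(t)$, so the claim follows from (7).

*3 ⇒ 1.* Proposition 7 with $\kappa=-1$ gives (18). For $v\in\mathcal T$, integrate (4) over $[t,T]$ and apply Lemma 4(iii) to both ports. This bounds $\|v(t)\|^2$ by
$$C\sup_\tau\|v(\tau)\|\;\|Lv\|_{L^1(s,T;X)}$$
plus a multiple of the sum in (17). Taking the supremum over $t$ proves (17). Lemma 9 now gives assertion 1.

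*1 ⇒ 3.* We insert (20) into (19). First take $\xi=0$ and $\zeta\in N_B^\sharp$. Then $\zeta^\top\Lambda_0\varphi_B=0$, and dividing by $t-s$ gives $\zeta^\top\Lambda_0\zeta\ge0$. By (7), $W_B\Sigma W_B^\top\ge0$.

From now on, let $\zeta=0$. Suppose $\rho(s)>0$. For $t$ near $s$ we have $\xi^\top\Lambda_0\varphi_I(t)=\int_s^t\xi^\top\Lambda g$, with $g(\tau)\in N(\tau)$. Since $-\rho|g|^2-2\xi^\top\Lambda g\le\rho^{-1}|\Pi_I\Lambda\xi|^2$, we obtain
$$0\le\int_s^t\big(\xi^\top\Lambda\xi+\rho^{-1}|\Pi_I\Lambda\xi|^2\big)\,d\tau+o(t-s).$$
If $s$ is a Lebesgue point of $\Lambda$ and $\Pi_I$, the integrand is thus nonnegative at $s$ for every $\xi$. Lemma 4(ii) gives $\Lambda(s)\le-\rho(s)$ on $N(s)$.

Suppose instead that $\rho(s)=0$, and take $\xi$ with $\Lambda_0\xi\in\operatorname{ran}W_0^\top$. By Definition 3(b),
$$2|\xi^\top\Lambda_0\varphi_I(t)|\le C\int_s^t\rho|g|\le\int_s^t\rho|g|^2+C\int_s^t\rho.$$
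Since $\int_s^t\rho=o(t-s)$ and $|\Lambda-\Lambda_0|\le C\rho$, (19) gives $\xi^\top\Lambda_0\xi\ge0$. By Lemma 4(i), $\Lambda_0\le0$ on $N_0$. This is the required condition on $\{\rho=0\}$, because $\Lambda=\Lambda_0$ and $N=N_0$ a.e. on that set. ∎

For constant $l$, $W_I\equiv W_0$ and $\rho\equiv0$, assumptions (A1) and (A3) hold trivially. The three assertions then read: $A$ generates a contraction semigroup; $A$ is dissipative; both ports are passive. For the relation $f_I=re_I$, formula (24) below shows that interface passivity means $r\ge0$. This recovers [3, Theorem 10].

## 4. Densities of Bounded Variation

An interface that moves back and forth will in general supply energy, so that Theorem 11 does not apply. A small supply is harmless if the densities have bounded variation. In this section and the next, $\mathcal Q^\pm$ have bounded variation, with jumps allowed, and $\rho\equiv1$.

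We use multipliers adapted to the variation of the coefficients, an idea known from stationary problems [8, 19]. Let $V(z)$ be the sum of the variations of $G^-$ and $G^+$ on $[a,z]$. Since $G^\pm\ge M^{-1}I$, we have
$$G^\pm(z)\le\mathrm e^{M|V(z)-V(z')|}G^\pm(z').$$
Hence $\mathrm e^{MV}G^\pm$ is nondecreasing and $\mathrm e^{-MV}G^\pm$ is nonincreasing.

For scalar functions $\mu^\pm(z)$ of bounded variation, put $F^\pm:=\mu^\pm G^\pm$ and
$$\mathcal M(u):=\langle u,FP_1^{-1}Gu\rangle,\qquad\Gamma(t):=\operatorname{diag}\big(F^-(l^-)D^-,\,-F^+(l^+)D^+\big),$$
where $F(l^\pm)$ denote one-sided limits.

**Lemma 12.** *For $u\in H^1(\Omega)$ and a.e. $t$,*
$$\begin{aligned}\tfrac d{dt}\mathcal M(u)={}&(\gamma_Iu)^\top\Gamma\gamma_Iu+u(b)^\top F^+(b^-)u(b)-u(a)^\top F^-(a^+)u(a)\\&-\int_{(a,b)\setminus\{l(t)\}}u^\top(dF)\,u+2\langle u,FP_1^{-1}Lu\rangle.\end{aligned} \tag{21}$$
*Moreover, with $C_0$ depending only on $P_1$, $\mathcal Q^\pm$, $c$ and $a,a_0,b_0,b$,*
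$$\int_s^t|\gamma_Iu|^2d\tau\le C_0\Big(\|u(s)\|^2+\|u(t)\|^2+\int_s^t\big(\|u\|^2+\|u\|\,\|Lu\|\big)d\tau\Big). \tag{22}$$

*Proof.* Apply (3) to the symmetric matrix $FP_1^{-1}G$, and substitute $G\partial_tu=P_1\partial_zu+Lu$. Then integrate $2u^\top F\partial_zu$ by parts on both subintervals. Almost everywhere, either $\dot l(t)=0$ or $l(t)$ is a continuity point of $\mu^\pm$ and $G^\pm$, because $\dot l=0$ a.e. on the preimage of a countable set. This gives (21).

The matrices $G^\pm(l)D^\pm$ are symmetric, so $D$ has real eigenvalues. By (A1), they are at least $c^2$. Thus
$$G^\pm(l)D^\pm\ge c^2G^\pm(l). \tag{23}$$
Choose $\mu^-:=(z-a)\mathrm e^{-MV}$ and $\mu^+:=-(b-z)\mathrm e^{MV}$. Then the terms at $a$ and $b$ vanish, and $dF^\pm\le CI\,dz$. By (23), $\Gamma$ is uniformly positive definite. Integrating (21) proves (22). ∎

**Theorem 13.** *Let $\mathcal Q^\pm$ have bounded variation, let $\rho\equiv1$, and assume (A1), (A2) and $W_B\Sigma W_B^\top\ge0$. There is $\eta>0$, depending only on the same data as $C_0$, with the following property. If $\Lambda(t)\le\eta$ on $N(t)$ for a.e. $t$, then the system generates an evolution family. This family satisfies $\|U(t,s)x_0\|_t\le\|x_0\|_s$ for all $t\ge s$ and all $x_0$ if and only if $\Lambda(t)\le0$ on $N(t)$ for a.e. $t$.*

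*Proof.* Let $T\le s+1$. For a solution with regular initial value, apply (22) to $u_\lambda$ and pass to the limit at a.e. $t$. This gives
$$\int_s^T|g|^2dt\le C\sup_t\|x(t)\|_t^2.$$
For small $\eta$, this and (15) with $\kappa=\eta$ yield (18).

For $v\in\mathcal T$, argue as in the proof of Theorem 11. At the interface, however, apply Lemma 4(iii) with $-\eta$ and $2\eta$ in place of $\rho$ and $\varepsilon$. This is allowed if $2\eta<c^2/|P_1^{-1}|$, and it gives
$$-\xi^\top\Lambda\xi\le2\eta^{-1}|\Pi_I\Lambda\xi|^2+6\eta|\xi|^2.$$
By (22),
$$6\eta\int_s^T|\gamma_Iv|^2dt\le C\eta\Big(\sup_t\|v(t)\|^2+\|Lv\|^2_{L^1(s,T;X)}\Big).$$
For small $\eta$ the supremum can be absorbed, and (17) follows. Lemma 9 gives the evolution family. If $\Lambda\le0$ on $N$, the same lemma with $\kappa=0$ gives contractivity.

Conversely, assume contractivity. Let $s$ be a Lebesgue point of $\Lambda$ and $\Pi_I$, and let $\Pi_I(s)\Lambda(s)\xi=0$. Use Lemma 10 with $\zeta=0$, and put $\beta(h):=\|g\|_{L^2(s,s+h)}$. Since $\|\Pi_I\Lambda\xi\|_{L^2(s,s+h)}=o(\sqrt h)$, we get
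$$0\le M^{-1}\|e(s+h)-v\|^2\le h\,\xi^\top\Lambda(s)\xi+o(\sqrt h)\,\beta(h)+o(h).$$
Estimate (22) also holds for $e-v$, with trace $g-\xi$. Indeed, for regular data we apply it to $u_\lambda-v$, and we then use continuity in $t$ and density. Hence $\beta(h)^2\le Ch+o(\sqrt h)\beta(h)$, so that $\beta(h)=O(\sqrt h)$. It follows that $\xi^\top\Lambda(s)\xi\ge0$, and Lemma 4(i) completes the proof. ∎

**Corollary 14.** *Let $\mathcal Q^\pm$ have bounded variation. Let $\tilde W_B$ and $W_I\equiv W_0$ have rank $n$, with $W_B\Sigma W_B^\top\ge0$ and $\Lambda_0\le0$ on $N_0$. There is $\nu>0$ such that the system generates an evolution family, with $\rho\equiv1$, for every Lipschitz path in $[a_0,b_0]$ with $|\dot l|\le\nu$.*

*Proof.* If $\nu\le m/(2|P_1^{-1}|)$, then (A1) holds with $S=I$ and $c=\frac12$. Moreover, $\Lambda(t)\le\nu/m$ on $N_0$. So Theorem 13 applies if also $\nu\le m\eta$. ∎

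## 5. Exponential Stability

We now extend the boundary dissipation criteria of [3, Section 4] to slowly moving interfaces and densities of bounded variation. Boundary vectors are written $\zeta=(\zeta_b,\zeta_a)$ and interface vectors $\xi=(\xi^-,\xi^+)$.

**Theorem 15.** *Under the hypotheses of Corollary 14, suppose that one of the following holds for some $k>0$.*

*(i) $\zeta^\top\Lambda_0\zeta\le-k|\zeta|^2$ on $N_B$.*

*(ii) $\zeta^\top\Lambda_0\zeta\le-k|\zeta_b|^2$ on $N_B$, and $N_0$ contains no nonzero vector with $\xi^+=0$.*

*(iii) $\zeta^\top\Lambda_0\zeta\le-k|\zeta_a|^2$ on $N_B$, and $N_0$ contains no nonzero vector with $\xi^-=0$.*

*Then there are $\nu,\alpha,C>0$ such that, for every Lipschitz path in $[a_0,b_0]$ with $|\dot l|\le\nu$,*
$$\|U(t,s)\|\le C\mathrm e^{-\alpha(t-s)},\qquad t\ge s\ge0.$$

*Proof.* Case (iii) follows from (ii) by reflecting $z$. Let $\nu$ be at most the value in the proof of Corollary 14, and put $\mu^+:=\mathrm e^{z+MV}$. In case (i), let $\mu^-:=-\mathrm e^{-z-MV}$. In case (ii), we have $|\xi^-|\le C|\xi^+|$ on $N_0$, and we let $\mu^-$ be a small positive multiple of $\mu^+$.

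In both cases, the monotonicity properties of Section 4 and (23) give a constant $c_1>0$, independent of the path, with
$$dF^\pm\ge c_1I\,dz,\qquad\Gamma(t)\le-c_1\text{ on }N_0.$$
The terms at $a$ and $b$ in (21) are at most $C|\gamma_Bu|^2$ in case (i), and at most $C|u(b)|^2$ in case (ii).

Let $\mathcal V(u):=\langle u,Gu\rangle+\theta\mathcal M(u)$. Choose $\theta>0$ so small that $\mathcal V(u)$ is uniformly equivalent to $\|u\|^2$ and $\theta C\le k$. Since $\gamma_Bu_\lambda\in N_B$, equations (4) and (21) give, for some $\alpha>0$,
$$\tfrac d{dt}\mathcal V(u_\lambda)\le-2\alpha\mathcal V(u_\lambda)+y_\lambda^\top(\Lambda+\theta\Gamma)y_\lambda+C\|u_\lambda\|\,\|Lu_\lambda\|.$$
If also $\nu\le m\theta c_1$, then $\Lambda+\theta\Gamma\le0$ on $N_0$.

Multiply by $\mathrm e^{2\alpha t}$, integrate, and let $\lambda\to\infty$. Since $y_\lambda\to g$ in $L^2$ and $g$ takes values in $N_0$, we obtain
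$$\mathcal V(e(t))\le\mathrm e^{-2\alpha(t-s)}\mathcal V(e(s))$$
for regular initial values and a.e. $t$. Continuity and density finish the proof. ∎

## 6. Example: Acoustic Waveguides with a Moving Membrane

We take the waveguides of [3, Section 5] and let the membrane move. Thus $n=2$, the effort $e=(p,v)$ consists of pressure and velocity, and
$$P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad G^\pm=\operatorname{diag}(\alpha^\pm,\beta^\pm),$$
with compressibilities $\alpha^\pm$ and mass densities $\beta^\pm$. The relation $f_I=re_I$ reads $v^-=v^+=r(p^--p^+)$, and it defines $W_I\equiv W_0$. On $N_0$, with $e_I=p^--p^+$,
$$\xi^\top\Lambda\xi=-2re_I^2+\dot l\,\big(\alpha^-(p^-)^2-\alpha^+(p^+)^2+r^2(\beta^--\beta^+)e_I^2\big). \tag{24}$$

**Well-posedness.** Let the coefficients be merely measurable, let $r>0$, and suppose $\alpha^+-\alpha^-\ge\alpha_0>0$. The bracket in (24) is at most $Ce_I^2-\frac{\alpha_0}2(p^+)^2$. Hence there are $\nu,\delta>0$ such that $0\le\dot l\le\nu$ implies (A1) and $\Lambda\le-\delta\dot l$ on $N_0$. If $\dot l$ is also Lipschitz, Theorem 11 with $\rho=\delta\dot l$ gives a contractive evolution family. The membrane may stop and restart infinitely often.

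**Exponential stability.** Let the coefficients have bounded variation and let $r>0$. Impose $p(a)=0$ and $p(b)=R_bv(b)$ with $R_b>0$. Then
$$\zeta^\top\Lambda_0\zeta=-\frac{2R_b}{1+R_b^2}|\zeta_b|^2\quad\text{on }N_B,$$
and $\xi^+=0$ forces $\xi=0$ on $N_0$. By Theorem 15(ii), the system is exponentially stable for all sufficiently slow Lipschitz paths in $[a_0,b_0]$, monotone or not.

**Loss of well-posedness.** Finally, we show that the regularity in Corollary 14 is sharp in the scale of $q$-variation. Recall that the $q$-variation of $Z$ is the supremum of $(\sum_i|Z(z_{i+1})-Z(z_i)|^q)^{1/q}$ over all partitions. The construction combines two known mechanisms: amplification by a periodically moving wall, described through a circle map [20], and trapping by layered media on a sequence of shrinking scales [21].

**Theorem 16.** *Let $[a,b]=[-1,1]$ and $r=0$, with any boundary matrix of rank $2$. There is $Z:[-1,1]\to[\frac34,1]$, of finite $q$-variation for every $q>1$, with the following property. For $\mathcal Q^\pm=\operatorname{diag}(Z,1/Z)$ and every $\nu\in(0,\frac12)$, there is a Lipschitz path with $|\dot l|\le\nu$ for which the system generates no evolution family, whatever the weight.*

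*Proof.* *Step 1: a layered half-line.* For $\delta,\varepsilon\in(0,\frac14]$, let $Z_\delta:=1-\delta$ on the intervals $(-2j,-2j+1)$, $j\ge1$, and $Z_\delta:=1$ elsewhere. The equations are $\partial_tp=-Z_\delta\partial_zv$ and $\partial_tv=-Z_\delta^{-1}\partial_zp$, so the wave speed is $1$ in every layer.

Consider complex solutions $\mathrm e^{\sigma t}\hat e(z)$ with $\sigma:=\varepsilon+i\pi/2$. Put $\mathsf s:=\sinh\varepsilon$, $\mathsf c:=\cosh\varepsilon$ and $\theta:=1-\delta$. Crossing a layer with value $Z$ from right to left multiplies $\hat e$ by $i\begin{bmatrix}\mathsf s&Z\mathsf c\\ \mathsf c/Z&\mathsf s\end{bmatrix}$. Hence $\hat e(-2j)=(-Y)^j\hat e(0)$, where
$$Y=\begin{bmatrix}\mathsf s^2+\theta\mathsf c^2&(1+\theta)\mathsf{sc}\\(1+\theta^{-1})\mathsf{sc}&\mathsf s^2+\theta^{-1}\mathsf c^2\end{bmatrix},\qquad\det Y=1.$$
The smaller eigenvalue $\mu$ of $Y$ satisfies $0<\mu<\min\{1,Y_{11}\}$. It has an eigenvector $(1,-y)$ with
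$$0<y=\frac{Y_{21}}{Y_{22}-\mu}\le\frac{Y_{21}}{Y_{22}-Y_{11}}=\frac{\tanh\varepsilon}{\delta}.$$
Assume $\varepsilon\le\delta/2$, and take $\hat e(0)=(1,-y)$. In the $j$-th layer $(-j,-j+1)$, the solution is then
$$p=A_jf(t-z)+B_jf(t+z),\qquad Z_\delta v=A_jf(t-z)-B_jf(t+z), \tag{25}$$
with $f(\tau)=\mathrm e^{\sigma\tau}$. Here $A_1=(1-y)/2$ and $B_1=RA_1$, where $R:=(1+y)/(1-y)>1$. Since $\mu<1$, the numbers $|A_j|\mathrm e^{\varepsilon j}$ and $|B_j|\mathrm e^{-\varepsilon j}$ are bounded by an absolute constant.

Now replace $f$ in (25) by any $f\in L^2_{\rm loc}(\mathbb R)$ with $f(\tau+1)=\mathrm e^\sigma f(\tau)$. At each junction $z=-j$, both one-sided values of $(p,v)$ equal $f(t)\hat e(-j)$. So (25) is still a solution.

*Step 2: a vibrating wall.* Let the first layer end at $l_*(t):=\frac\nu{2\pi}\sin2\pi t$, and assume
$$R^2<\frac{1+\nu}{1-\nu}. \tag{26}$$
Define a diffeomorphism $\Theta$ of $\mathbb R$ by $\Theta(t-l_*(t)):=t+l_*(t)$. The condition $v=0$ at the wall becomes
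$$f\circ\Theta=f/R.$$
The map $\Theta$ commutes with integer translations, fixes $0$ and $\frac12$, and satisfies $\Theta(\tau)>\tau$ on $(0,\frac12)$. So the intervals $\Theta^j([\frac14,\Theta(\frac14)))$, $j\in\mathbb Z$, partition $(0,\frac12)$.

Put $f:=R^{-j}$ on the $j$-th of these intervals and $f:=0$ on $[\frac12,1]$. Extend $f$ by $f(\tau+1)=\mathrm e^\sigma f(\tau)$. Then the wall condition holds. As $j\to-\infty$, the ratio of the lengths of the $j$-th and $(j-1)$-th intervals tends to $\Theta'(0)=(1+\nu)/(1-\nu)$. So (26) gives $f\in L^2_{\rm loc}$.

For every positive integer $J$, this solution satisfies
$$\int_{-J-1}^0|e(z,0)|^2dz\le C(J+1)\|f\|_{L^2(0,1)}^2,\qquad\int_{-1}^0|e(z,J)|^2dz\ge\tfrac18\,\mathrm e^{2\varepsilon J}\|f\|^2_{L^2(0,1)}, \tag{27}$$
with an absolute constant $C$.

*Step 3: the medium and the path.* For $k\ge2$, put
$$\delta_k:=2^{-k},\quad\varepsilon_k:=\frac{\delta_k}k,\quad J_k:=k^22^k,\quad z_k:=-2^{-k},\quad h_k:=\frac{2^{-k-2}}{J_k+1}.$$
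The intervals $I_k:=(z_k-(J_k+1)h_k,\ z_k+h_k)$ are disjoint. Let $Z(z):=Z_{\delta_k}((z-z_k)/h_k)$ on $I_k$, and $Z:=1$ elsewhere. The $q$-variation of $Z$ is at most $\sum_k\delta_k(J_k+2)^{1/q}$, which is finite for every $q>1$.

For the $k$-th parameters we have $y\le1/k$, so (26) holds for all $k\ge k_0(\nu)$. Start at time $s_{k_0}:=0$. On $[s_k,t_k]$, where $t_k:=s_k+J_kh_k$, let
$$l(t):=z_k+h_k\,l_*\big((t-s_k)/h_k\big).$$
Then move with speed $\nu$ to $z_{k+1}$, and call the arrival time $s_{k+1}$. The times $s_k$ have a finite limit, after which we put $l:=0$. Thus $|\dot l|\le\nu$, and (A1) holds.

*Step 4: unbounded amplification.* Suppose an evolution family exists, and extend it to complex data. At time $s_k$, prescribe the rescaled solution of Step 2 on $I_k\cap\{z<z_k\}$, and zero elsewhere.

In each layer, the resulting solution is a sum of two travelling $L^2$ waves, and $(p,v)$ is continuous at the junctions. Since $\dot l\ne0$ a.e. on $[s_k,t_k]$, we have $\rho>0$ a.e. there. So Definition 3 gives $v=0$ at the wall. These conditions determine the waves leaving a junction or the wall from those arriving there.

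Consequently, the solution agrees with the rescaled solution of Step 2 until a signal from the left end of $I_k$ arrives. At time $t_k$, no such signal has entered $(z_k-h_k,z_k)$. By (27) and $\varepsilon_kJ_k=k$,
$$\|U(t_k,s_k)\|^2\ge\frac{\mathrm e^{2k}}{C(k^22^k+1)}\longrightarrow\infty.$$
But a strongly continuous family is bounded on compact sets of times, by the uniform boundedness principle. This is a contradiction. ∎

With the boundary conditions $v(a)=v(b)=0$, all the frozen operators in Theorem 16 generate isometric semigroups for one and the same norm. So the family is Kato stable. For measurable densities, neither this property nor the stationary conditions of [3] imply well-posedness of (1), (5), however small the bound on the speed.

## 7. Conclusions

The characterization of contractive dynamics in [3] extends to a slowly moving interface without any regularity of the densities, once the displacement power is included and a dissipation rate as in (A3) is prescribed. For densities of bounded variation this margin can be dropped, and passivity at rest suffices for all sufficiently slow paths. The latter statement fails for densities of finite $q$-variation with $q>1$.

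Three cases are not covered. The first is that of measurable densities and a moving interface that is passive but has no margin as in (A3). The second concerns paths that violate (A1), for which the number of interface conditions may have to change. The third is the free boundary problem in which the path depends on the state, as for the piston in [2].
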